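# Sharing the Value-at-Risk around Finite-Variance Distributions: Sharp Wasserstein Radii for a Non-Empty Core

Claude

*Autonomous unpublished manuscript*

We study the game in which $n$ agents share the worst-case value-at-risk, at risk level $\varepsilon$, of their pooled cost over a type-1 Wasserstein ball on $\mathbb R^n$. Chen and Xie (2021) found core allocations for elliptical reference distributions and for certain empirical ones. We assume only a covariance bound, and we determine how large the ball must be. Suppose that transport is Euclidean and that the reference costs have covariance at most $\sigma^2\boldsymbol I$ on the upper $\varepsilon$-tail of their sum. Then an explicit allocation lies in the core whenever the radius is at least $\varepsilon\sigma t_n$, where $t_n\sim n^{1/4}$ is given in closed form. For every even $n$ and every $\varepsilon$, no smaller radius works for all such references. For every $\ell_q$ transport norm with $q<\infty$ we find the asymptotically exact threshold, which is bounded in $n$ if and only if $q\ge4$. With Euclidean transport and bounded unconditional covariance, a radius independent of $n$ already gives subadditivity, so the game can be subadditive and have an empty core.

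*Key words:* Risk sharing; value-at-risk; core; Wasserstein distance; distributionally robust optimization.

---

## 1. Introduction

Let $N=\{1,\dots,n\}$, $n\ge2$, be a set of agents with random costs $\tilde{\boldsymbol x}=(\tilde x_i)_{i\in N}$. Write $\boldsymbol e_S$ for the indicator vector of $S\subseteq N$, and $y_S=\boldsymbol e_S^\top\boldsymbol y$ for any vector $\boldsymbol y$. At risk level $\varepsilon\in(0,1)$, the value-at-risk (VaR) of coalition $S$ under a distribution $\mathbb P$ is
$$\mathbb P\text{-VaR}_{1-\varepsilon}[\tilde x_S]=\inf\{v\mid\mathbb P[\tilde x_S>v]\le\varepsilon\}.$$
The agents know only that $\mathbb P$ lies in the ball $\mathcal F_{\rm W}(\theta)$ of radius $\theta>0$ around a reference distribution $\mathbb P_{\rm R}$ with finite mean. The distance between two distributions on $\mathbb R^n$ is the least value of $\mathbb E\|\tilde{\boldsymbol x}-\tilde{\boldsymbol x}'\|$ over their couplings, for a given norm $\|\cdot\|$. A coalition therefore faces the cost
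$$C(S)=\sup_{\mathbb P\in\mathcal F_{\rm W}(\theta)}\mathbb P\text{-VaR}_{1-\varepsilon}[\tilde x_S].$$
The pool is stable if $C(N)$ can be divided so that no coalition pays more than its own cost, that is, if the *core* is non-empty.

Chen and Xie (2021) introduced this game. They proved subadditivity and gave core allocations for convex moment ambiguity sets, and for Wasserstein balls in three situations:

- the reference is elliptical, the norm is the matching Mahalanobis norm, and $\varepsilon\le1/2$;
- the reference is empirical and comonotonic, and the radius is small;
- the reference is empirical, and the sample is so small or the radius so large that each coalition's worst-case VaR reaches its largest observation.

Only the third situation allows general dependence, and there the worst-case VaR equals the worst-case conditional value-at-risk (CVaR). No covariance bound controls the radius this requires. For costs that are unbounded above, the equality fails at every radius.

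We show that a covariance bound alone yields a non-empty core above an explicit radius, and we find the best such radius. Our main result, Theorem 3, concerns the Euclidean norm and references whose covariance on the upper $\varepsilon$-tail of $\tilde x_N$ is at most $\sigma^2\boldsymbol I$. The core is non-empty for all of them if
$$\theta\ \ge\ \varepsilon\sigma t_n,\qquad t_n=\left(\frac{\sqrt{2n+2\sqrt{n^2-n}}-1}{2}\right)^{1/2}.\tag{1}$$
For even $n$, condition (1) is also necessary, even among empirical references. For odd $n$ it is necessary up to the factor $\sqrt{1-n^{-2}}$.

We also obtain the following results.

- We characterize the norms for which some radius works for all references with bounded tail covariance (Proposition 1).
- We give a sufficient radius for every Mahalanobis norm under a tail covariance bound, without ellipticity (Theorem 2).
- For the $\ell_q$ norm, the analogue of $t_n$ is asymptotic to $\sqrt{q/2}\,n^{1/q-1/4}$ if $q\le4$, and tends to $1/2$ if $4<q<\infty$ (Theorem 4).
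- For the Euclidean norm and $\operatorname{Cov}_{\mathbb P_{\rm R}}\preceq\sigma^2\boldsymbol I$, the game is subadditive once $\theta\ge2\sigma\sqrt\varepsilon$, although its core may still be empty (Theorem 5).
- For the Euclidean norm, a bound on $k$-th tail moments reduces the growth to $n^{1/(2k)}$, and independence with bounded variances removes it (Theorems 6 and 7).

These thresholds are uniform over classes of references. A particular reference, such as an elliptical one, may need a smaller radius.

### 1.1. Relevant Literature

For coherent risk measures the core is non-empty, and the Euler allocation belongs to it (Denault 2001, Csóka et al. 2009). Our allocation is the Euler allocation of CVaR plus a loading in fixed shares. Allocations of this form already appear in Corollary 1 and Theorem 7 of Chen and Xie (2021). Our contribution is to determine the radii at which they are stable for general references. Pantazis et al. (2023) study a different robust core, based on expected coalition values.

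Our starting point is the formula for the worst-case VaR in Chen and Xie (2021), which builds on Xie (2021) and Chen et al. (2024); see also Liu et al. (2022). Shen and Jiang (2021) and Jiang and Xie (2023) obtain convex descriptions of the corresponding individual chance constraint for Gaussian or elliptical references with the matching norm. Pesenti et al. (2025) extend the coincidence of worst-case VaR and CVaR to ambiguity sets closed under concentration. Liu et al. (2026) show that this coincidence is restrictive for Wasserstein balls. Shen and Jiang (2021) and Wang et al. (2026) express the gap between the two as an expected excess, an identity that we use for Theorem 7.

Our results require neither this coincidence nor convexity in the portfolio weights (see Remark 1). The key step is a two-variable refinement of the inequality of Scarf (1958).

Section 2 collects known facts. Section 3 treats general norms, Section 4 gives the sharp radii, and Section 5 shows when smaller radii suffice. The proofs are in Section 7.

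## 2. Preliminaries

### 2.1. Core and Subadditivity

A coalition is *proper* if it is neither empty nor $N$.

**Definition 1 (Core).** The core consists of the vectors $\boldsymbol a$ with $a_N=C(N)$ and $a_S\le C(S)$ for every proper $S$.

**Definition 2 (Subadditivity).** The game is subadditive if $C(S\cup S')\le C(S)+C(S')$ for all disjoint $S,S'\subseteq N$.

Throughout, $t=\theta/\varepsilon$, $s=|S|$, and $g(S)=\|\boldsymbol e_S\|_*$, where $\|\cdot\|_*$ is the dual norm.

### 2.2. Tail Distributions and the Worst-Case VaR

**Definition 3 (Tail distribution).** A distribution $\mathbb Q$ is a tail distribution of $S$ if $\mathbb P_{\rm R}=\varepsilon\mathbb Q+(1-\varepsilon)\mathbb Q'$ for a distribution $\mathbb Q'$, and $\mathbb Q[\tilde x_S\ge z]=\mathbb Q'[\tilde x_S\le z]=1$ for some threshold $z$.

One always exists: take $z=\mathbb P_{\rm R}\text{-VaR}_{1-\varepsilon}[\tilde x_S]$ and split the event $\{\tilde x_S=z\}$ proportionally. Let $\mathcal Q$ be the set of distributions $\mathbb Q$ with $\varepsilon\mathbb Q\le\mathbb P_{\rm R}$. A tail distribution of $S$ minimizes over $\mathcal Q$ the expectation of every non-increasing function of $\tilde x_S$. Comparing second moments about the mean of $\mathbb P_{\rm R}$ gives
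$$\operatorname{Cov}_{\mathbb Q}\preceq\varepsilon^{-1}\operatorname{Cov}_{\mathbb P_{\rm R}}\qquad\forall\,\mathbb Q\in\mathcal Q.\tag{2}$$

Theorem 4 of Chen and Xie (2021) states that $C(S)$ is the infimum of all $v\ge\mathbb P_{\rm R}\text{-VaR}_{1-\varepsilon}[\tilde x_S]$ such that
$$G_S(v):=-\mathbb P_{\rm R}\text{-CVaR}_{1-\varepsilon}[-(v-\tilde x_S)^+]\ \ge\ t\,g(S).$$
Since CVaR is the largest expectation over $\mathcal Q$, we have $G_S(v)=\min_{\mathbb Q\in\mathcal Q}\mathbb E_{\mathbb Q}(v-\tilde x_S)^+$, and every tail distribution of $S$ attains this minimum. Hence $G_S$ is continuous and unbounded, vanishes up to the reference VaR, and is strictly increasing where it is positive. Their theorem thus takes the following form.

**Lemma 1.** *For $S\neq\emptyset$ and $v\in\mathbb R$, the numbers $C(S)-v$ and $t\,g(S)-G_S(v)$ have the same sign. In particular, $v\le C(S)$ if $\mathbb E_{\mathbb Q}(v-\tilde x_S)^+\le t\,g(S)$ for some $\mathbb Q\in\mathcal Q$.*

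If $Y$ has mean $\mu$ and variance at most $V$, then Scarf's inequality reads $\mathbb EY^+=\frac12(\mu+\mathbb E|Y|)\le\frac12(\mu+\sqrt{\mu^2+V})$. For $T>0$ it gives
$$\mu\le T-\frac V{4T}\ \Longrightarrow\ \mathbb EY^+\le T,\qquad\qquad \mathbb EY^+=T\ \Longrightarrow\ T-\frac V{4T}\le\mu\le T.\tag{3}$$

## 3. General Transport Norm

From now on, $\mathbb Q$ denotes a tail distribution of $N$ unless stated otherwise. We write $\boldsymbol m=\mathbb E_{\mathbb Q}[\tilde{\boldsymbol x}]$ and call $\operatorname{Cov}_{\mathbb Q}$ the *tail covariance*. For a vector of shares $\boldsymbol b$ with $b_N=1$, consider the allocation
$$\boldsymbol a=\boldsymbol m+(C(N)-m_N)\,\boldsymbol b.\tag{4}$$
It satisfies $a_N=C(N)$. For an empirical reference, it is computed by sorting the observed totals and solving one piecewise affine equation.

The following inequality controls the coalitions that are close to $N$.

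**Lemma 2.** *Let $Y,\eta$ be square-integrable with $\mathbb EY^+=T>0$ and $\mathbb E\eta=0$. Suppose that their covariance matrix is at most $\operatorname{diag}(\sigma^2,\tau^2)$, where $\sigma,\tau\ge0$. Put $r=\sqrt{T^2+\sigma^2}$. If $\tau T\le\sigma r$, then*
$$\mathbb E(Y+\eta)^+\le T+\frac{\sigma\tau}{2r}.$$

**Theorem 1.** *Let $\operatorname{Cov}_{\mathbb Q}\preceq\boldsymbol\Sigma$ and $\sigma_S=(\boldsymbol e_S^\top\boldsymbol\Sigma\boldsymbol e_S)^{1/2}$. Let $\boldsymbol b$ satisfy $b_N=1$ and $\boldsymbol\Sigma\boldsymbol e_N=\sigma_N^2\boldsymbol b$. Put*
$$T=t\,g(N),\qquad r=\sqrt{T^2+\sigma_N^2},\qquad\tau_S=\sqrt{\sigma_S^2-b_S^2\sigma_N^2},$$
*and assume that $\boldsymbol b\ge\boldsymbol0$ or $2T\ge\sigma_N$. The allocation (4) belongs to the core if every proper $S$ satisfies one of the following conditions:*

*(A) $b_S>0$, $\ \tau_ST\le b_S\sigma_Nr$, and $\ b_ST+\dfrac{\sigma_N\tau_S}{2r}\le t\,g(S)$;*

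*(B) $(b_S)^+T+\dfrac{\sigma_S^2}{4t\,g(S)}\le t\,g(S)$.*

Theorem 1 identifies the norms for which a covariance bound can guarantee stability.

**Proposition 1.** *Fix $n$, $\varepsilon$ and the norm. The following are equivalent.*

*(i) For all sufficiently large $\theta$, every reference with tail covariance at most $\boldsymbol I$ gives a non-empty core.*

*(ii) The same holds for at least one $\theta>0$.*

*(iii) Some $\boldsymbol y$ satisfies $y_N=g(N)$ and $y_S<g(S)$ for all proper $S$.*

The sufficient conditions also pass from one reference to a set of references.

**Corollary 1.** *Replace $\mathcal F_{\rm W}(\theta)$ by the union of the balls of radius $\theta$ around the members of a set $\mathcal P$, and suppose that the resulting game $C$ is finite. Let $C_{\mathbb P}$ be the game with reference $\mathbb P$. If there are $\mathbb P_j\in\mathcal P$ such that $C_{\mathbb P_j}(N)\to C(N)$ and each $C_{\mathbb P_j}$ has a non-empty core, then $C$ has a non-empty core.*

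*This hypothesis holds for every norm and every $\theta>0$ if $\mathcal P$ is a non-empty set defined by a compact convex support, a fixed mean, and upper bounds on expectations of closed convex functions.*

The last assertion is the case $\boldsymbol\Sigma=\boldsymbol0$ of Theorem 1, combined with the concentration argument of Pesenti et al. (2025). It explains why the convex moment sets of Chen and Xie (2021) need no threshold.

## 4. Sharp Radii

In this section and the next, $\sigma>0$ is a given constant.

### 4.1. Mahalanobis Norm

Let $\boldsymbol\Sigma\succ\boldsymbol0$ and $\|\boldsymbol x\|=(\boldsymbol x^\top\boldsymbol\Sigma^{-1}\boldsymbol x)^{1/2}$. For proper $S$, define the angle $\varphi_S\in(0,\pi)$ by
$$\cos\varphi_S=\frac{\boldsymbol e_S^\top\boldsymbol\Sigma\boldsymbol e_N}{g(S)g(N)}.$$
Let $\varphi$ be the smallest of these angles and $\pi/3$.

**Theorem 2.** *Suppose that $\operatorname{Cov}_{\mathbb Q}\preceq\sigma^2\boldsymbol\Sigma$. Let $\boldsymbol a$ be given by (4) with $\boldsymbol b=\boldsymbol\Sigma\boldsymbol e_N/(\boldsymbol e_N^\top\boldsymbol\Sigma\boldsymbol e_N)$.*

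*(i) The allocation $\boldsymbol a$ belongs to the core if*
$$\theta^2\ge\frac{\varepsilon^2\sigma^2}{2}\left(\frac1{\sin(\varphi/2)}-1\right).$$

*(ii) If $\theta\ge\varepsilon\sigma/\sqrt2$, then for every $n$ and $\boldsymbol\Sigma$, no coalition pays more than its worst-case VaR at the radius $\theta\big(1+\frac18(\varepsilon\sigma/\theta)^4\big)$.*

### 4.2. Euclidean Norm

Let $t_n$ be as in (1). Put $\rho_n=1$ for even $n$ and $\rho_n=\sqrt{1-n^{-2}}$ for odd $n$.

**Theorem 3.** *Let the norm be Euclidean, $n\ge2$ and $\varepsilon\in(0,1)$.*

*(i) If $\operatorname{Cov}_{\mathbb Q}\preceq\sigma^2\boldsymbol I$ and $\theta\ge\varepsilon\sigma t_n$, then the core contains the allocation*
$$a_i=m_i+\frac{C(N)-m_N}{n}\qquad\forall i\in N.\tag{5}$$

*(ii) If $0<\theta<\rho_n\varepsilon\sigma t_n$, then some empirical reference with $\operatorname{Cov}_{\mathbb Q}\preceq\sigma^2\boldsymbol I$ gives an empty core.*

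*(iii) If $\theta^2\ge\varepsilon\sigma^2(\sqrt n-\frac12)$, then (5) is in the core for every reference with $\operatorname{Cov}_{\mathbb P_{\rm R}}\preceq\sigma^2\boldsymbol I$. If $0<\theta^2\le\varepsilon\sigma^2(\sqrt n-1)$, then some finitely supported reference with $\operatorname{Cov}_{\mathbb P_{\rm R}}\preceq\sigma^2\boldsymbol I$ gives an empty core.*

The cores in part (ii) are empty, so for even $n$ no other allocation rule can improve the radius in part (i).

**Remark 1.** Part (i) does not come from convexity. For every $\theta>0$ there is a reference with tail covariance $\sigma^2\boldsymbol I$ for which the worst-case VaR of $\boldsymbol w^\top\tilde{\boldsymbol x}$ is not convex in $\boldsymbol w$.

### 4.3. The $\ell_q$ Norms

Fix $\varepsilon$ and use the $\ell_q$ transport norm. Let $t^\star(n,q)$ be the infimum of all $t_0$ such that the core is non-empty whenever $\theta\ge\varepsilon t_0$ and $\operatorname{Cov}_{\mathbb Q}\preceq\boldsymbol I$.

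**Theorem 4.** *For fixed $q$, as $n\to\infty$,*
$$t^\star(n,q)=(1+o(1))\cdot\begin{cases}\sqrt{q/2}\;n^{1/q-1/4}&\text{if }1\le q\le4,\\[2pt] 1/2&\text{if }4<q<\infty.\end{cases}$$
*The allocation (5) attains the upper bound. Moreover, $t^\star(n,\infty)=\infty$ for all $n\ge2$.*

## 5. When Smaller Radii Suffice

The norm is Euclidean throughout this section.

**Theorem 5.** *If $\operatorname{Cov}_{\mathbb P_{\rm R}}\preceq\sigma^2\boldsymbol I$ and $\theta\ge2\sigma\sqrt\varepsilon$, then the game is subadditive. Consequently, whenever $4\le\theta^2/(\varepsilon\sigma^2)\le\sqrt n-1$, some such game is subadditive and has an empty core.*

**Remark 2.** Chen and Xie (2021, Section 2.1) invoke Anily and Haviv (2014) to argue that subadditivity of the worst-case VaR game suffices for a non-empty core. Theorem 5 shows that this fails under Definition 2. The theorem of Anily and Haviv also requires subadditivity for coalitions of replicated agents. The explicit allocations of Chen and Xie do not rely on this argument.

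**Theorem 6.** *Let $k\ge2$, and suppose that*
$$\mathbb E_{\mathbb Q}|\boldsymbol w^\top(\tilde{\boldsymbol x}-\boldsymbol m)|^k\le\sigma^k\|\boldsymbol w\|_2^k\qquad\forall\boldsymbol w\in\mathbb R^n.\tag{6}$$
*If $\theta\ge2\varepsilon\sigma n^{1/(2k)}$, then (5) belongs to the core. Conversely, for even $n\ge4$, some reference satisfying (6) gives an empty core at some radius $\theta\ge\varepsilon\sigma n^{1/(2k)}/(10\sqrt k)$.*

If the tail is sub-Gaussian, meaning that (6) holds with $\sigma=\sigma_0\sqrt k$ for all $k\ge2$, we may take $k=\log n$ for $n\ge8$. The radius $2\varepsilon\sigma_0\sqrt{e\log n}$ then suffices.

**Theorem 7.** *Suppose that under $\mathbb P_{\rm R}$ the costs are independent, with mean vector $\boldsymbol\nu$ and variances at most $\sigma^2$. Let $\mathbb Q$ split ties proportionally. If $\theta\ge4\sigma\sqrt\varepsilon$, then the core contains*
$$\boldsymbol a=2\boldsymbol m-\boldsymbol\nu+\frac{C(N)-2m_N+\nu_N}{n}\,\boldsymbol e_N.$$

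## 6. Conclusion

With Euclidean transport and bounded tail covariance, a Wasserstein radius of order $n^{1/4}$ guarantees that the worst-case VaR can be shared stably, whatever the dependence between the costs. We found the exact radius for even $n$, and its asymptotic form for every $\ell_q$ norm. Two small gaps remain: the factor $\rho_n$ for odd $n$, and the interval between $\sqrt n-1$ and $\sqrt n-\frac12$ in Theorem 3(iii). We have not treated Wasserstein distances of higher order or support constraints.

## 7. Proofs

Multiplying the costs and $\theta$ by the same positive constant multiplies $C$ by that constant. We use this to normalize $\sigma$. We write $\boldsymbol\Pi=\boldsymbol I-\boldsymbol e_N\boldsymbol e_N^\top/n$ and $t'=t-1/(4t)$.

### 7.1. Proofs for Section 3

*Proof of Lemma 2.* If $\tau=0$, then $\eta=0$ and the claim is trivial. Let $\tau>0$, so that $\sigma>0$ too. Put $\mu=\mathbb EY\le T$.

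Subtract the covariance matrix of $(Y,\eta)$ from $\operatorname{diag}(\sigma^2,\tau^2)$. The difference is positive semidefinite, so it is the Gram matrix of two vectors $\boldsymbol y_1,\boldsymbol y_2\in\mathbb R^2$. In the Hilbert space $L^2\oplus\mathbb R^2$, the vectors $(Y,\boldsymbol y_1)$ and $(\eta,\boldsymbol y_2)$ are then orthogonal, with squared lengths $\mu^2+\sigma^2$ and $\tau^2$.

Let $\xi=1$ if $Y+\eta\ge0$, and $\xi=-1$ otherwise. Bessel's inequality for the unit vector $(\xi,\boldsymbol0)$ gives
$$\mathbb E[\xi Y]=c_1\sqrt{\mu^2+\sigma^2},\qquad\mathbb E[\xi\eta]=c_2\tau,\qquad c_1^2+c_2^2\le1.$$
With $A=\mu+\mathbb E[\xi Y]$, we have $2\mathbb E(Y+\eta)^+=A+c_2\tau$.

We bound $A$ in two ways. First, $A\le\mu+\mathbb E|Y|=2T$. Second, the map $u\mapsto u+c_1\sqrt{u^2+\sigma^2}$ is non-decreasing because $|c_1|\le1$, so $A\le T+c_1r$. Average these bounds with weights $1-\lambda$ and $\lambda$, where $\lambda=\tau T/(\sigma r)\in(0,1]$. By the Cauchy–Schwarz inequality,
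$$2\mathbb E(Y+\eta)^+\le(2-\lambda)T+\sqrt{\lambda^2r^2+\tau^2}=2T-\frac{\tau T^2}{\sigma r}+\frac{\tau r}{\sigma}=2T+\frac{\sigma\tau}{r}.\qquad\square$$

*Proof of Theorem 1.* Expectations are under $\mathbb Q$. Let $Y=C(N)-\tilde x_N$ and $\mu=\mathbb EY$. Lemma 1 gives $\mathbb EY^+=T$, and (3) gives $T-\sigma_N^2/(4T)\le\mu\le T$. For proper $S$, write
$$Y_S:=a_S-\tilde x_S=b_SY+\eta_S,\qquad\eta_S=-(\boldsymbol e_S-b_S\boldsymbol e_N)^\top(\tilde{\boldsymbol x}-\boldsymbol m).\tag{7}$$
By Lemma 1, it suffices to show that $\mathbb EY_S^+\le t\,g(S)$.

Suppose that (A) holds. The vector $\boldsymbol e_S-b_S\boldsymbol e_N$ is $\boldsymbol\Sigma$-orthogonal to $\boldsymbol e_N$ and has squared $\boldsymbol\Sigma$-length $\tau_S^2$. Hence the covariance matrix of $(b_SY,\eta_S)$ is at most $\operatorname{diag}(b_S^2\sigma_N^2,\tau_S^2)$. The first two requirements in (A) allow us to apply Lemma 2 to this pair, which gives
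$$\mathbb EY_S^+\le b_ST+\frac{\sigma_N\tau_S}{2r}.\tag{8}$$
The third requirement finishes this case.

Suppose that (B) holds. We have $\mathbb EY_S=b_S\mu\le(b_S)^+T$. Indeed $\mu\le T$, and if $b_S<0$ then $2T\ge\sigma_N$, so $\mu\ge0$. Since $\operatorname{Var}Y_S\le\sigma_S^2$, the first implication in (3) gives $\mathbb EY_S^+\le t\,g(S)$. $\square$

*Proof of Proposition 1.* Clearly (i) implies (ii).

Assume (iii). Put $\boldsymbol b=\boldsymbol y/g(N)$ and $\boldsymbol\Sigma=c(\boldsymbol b\boldsymbol b^\top+\boldsymbol\Pi)$ with $c>0$. Since $b_N=1$, this matrix is positive definite, so $\boldsymbol\Sigma\succeq\boldsymbol I$ for large $c$. Also $\boldsymbol\Sigma\boldsymbol e_N=c\boldsymbol b$ and $\sigma_N^2=c$. We have $(b_S)^+T=t(y_S)^+$ and $(y_S)^+<g(S)$ for proper $S$. Hence (B) and $2T\ge\sigma_N$ hold for all large $t$, which proves (i).

Assume (ii). For $R\ge1$, let $\mathbb Q$ put mass $1/(2nR^2)$ on each of the vectors $\pm R\boldsymbol\Pi\boldsymbol e_{\{i\}}$, and the remaining mass on $\boldsymbol0$. Its mean is $\boldsymbol0$ and its covariance is $\boldsymbol\Pi/n$. It is a tail distribution of every coalition for $\mathbb P_{\rm R}=\varepsilon\mathbb Q+(1-\varepsilon)\delta_{-R\boldsymbol e_N}$.

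Under $\mathbb Q$ we have $\tilde x_N=0$, so $C(N)=t\,g(N)$. For proper $S$, the event $\tilde x_S\ge R/n$ has positive probability. If $R>nt\max_Sg(S)$, then
$$G_S(t\,g(S))=t\,g(S)+\mathbb E_{\mathbb Q}(\tilde x_S-t\,g(S))^+>t\,g(S),$$
so $C(S)<t\,g(S)$. Any core allocation divided by $t$ therefore satisfies (iii). $\square$

*Proof of Corollary 1.* We have $C=\sup_{\mathbb P\in\mathcal P}C_{\mathbb P}$. Choose $\boldsymbol a^j$ in the core of $C_{\mathbb P_j}$. Then $a^j_S\le C(S)$ for all $S$, and $a_N^j\to C(N)$. The coordinates are bounded above and their sum converges, so the sequence is bounded. Any limit point lies in the core of $C$.

Now let $\mathcal P$ be a convex moment set. Decompose $\mathbb P\in\mathcal P$ as in Definition 3 for $S=N$, and let $\boldsymbol m,\boldsymbol m'$ be the means of the two parts. By Jensen's inequality, $\mathbb P'=\varepsilon\delta_{\boldsymbol m}+(1-\varepsilon)\delta_{\boldsymbol m'}$ lies in $\mathcal P$. It has tail distribution $\delta_{\boldsymbol m}$, so $C_{\mathbb P'}(N)=m_N+t\,g(N)\ge C_{\mathbb P}(N)$.

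Choose $\boldsymbol y$ with $\|\boldsymbol y\|=1$ and $y_N=g(N)$. Since $y_S\le g(S)$, condition (B) holds for $\mathbb P'$ with $\boldsymbol\Sigma=\boldsymbol0$ and $\boldsymbol b=\boldsymbol y/g(N)$. Applying this replacement along a maximizing sequence gives the required $\mathbb P_j$. $\square$

### 7.2. Proofs for Section 4

*Proof of Theorem 2.* Normalize $\sigma=1$. In both parts $t^2\ge1/2$; in part (i) this follows from $\varphi\le\pi/3$. In the notation of Theorem 1,
$$g(S)=\sigma_S,\quad T=t\sigma_N,\quad r=\sigma_N\sqrt{1+t^2},\quad b_S\sigma_N=\sigma_S\cos\varphi_S,\quad\tau_S=\sigma_S\sin\varphi_S.$$
In particular $2T\ge\sigma_N$.

Suppose first that $\cos\varphi_S<t/\sqrt{1+2t^2}$. The number $w=\frac12\sqrt{1+2t^2}$ is at most $t$, so
$$t(\cos\varphi_S)^+\le\frac{t^2}{\sqrt{1+2t^2}}=w-\frac1{4w}\le t-\frac1{4t}.$$
This is condition (B), and it gives $a_S\le C(S)$.

Suppose next that $\cos\varphi_S\ge t/\sqrt{1+2t^2}$. This is equivalent to the first two requirements in (A), so (8) gives
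$$\frac{\mathbb E_{\mathbb Q}Y_S^+}{g(S)}\le t\cos\varphi_S+\frac{\sin\varphi_S}{2\sqrt{1+t^2}}.\tag{9}$$
The right side is at most $t$ exactly when $\cot(\varphi_S/2)\le2t\sqrt{1+t^2}$, that is, when $1/\sin(\varphi_S/2)\le1+2t^2$. This proves (i).

By the Cauchy–Schwarz inequality, the right side of (9) is always at most $\sqrt{t^2+1/(4t^2)}\le t+1/(8t^3)$. Lemma 1 at the larger radius proves (ii). $\square$

The lower bounds use the following construction. Put $\beta=(n-1)/n$. Let $U$ be a uniformly random subset of $N$ of size $\lfloor n/2\rfloor$, and put $p_0=|U|/n$, so that $p_0(1-p_0)=\rho_n^2/4$. Define
$$\boldsymbol\zeta=\frac{2\sqrt\beta}{\rho_n}(\boldsymbol e_U-p_0\boldsymbol e_N).$$
This vector is exchangeable and centered, with $\zeta_N=0$ and $\mathbb E\zeta_i^2=\beta$. Its covariance is therefore $\boldsymbol\Pi$. Moreover, since $p_0\ge1/n$,
$$\mathbb E\zeta_i^+=\tfrac12\rho_n\sqrt\beta,\qquad\zeta_i\le\sqrt{\beta(1-p_0)/p_0}\le\beta\sqrt n.$$

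Given $p\in(0,1)$ and $0<R\le d$, let $\mathbb Q$ be the law of a vector that equals $d\,\boldsymbol e_N/\sqrt n+R\boldsymbol\zeta$ with probability $p$, and $\boldsymbol0$ otherwise. Put $\mathbb P_{\rm R}=\varepsilon\mathbb Q+(1-\varepsilon)\delta_{\boldsymbol0}$. Then
$$\operatorname{Cov}_{\mathbb Q}=p(1-p)d^2(\boldsymbol I-\boldsymbol\Pi)+pR^2\boldsymbol\Pi,\tag{10}$$
and $\operatorname{Cov}_{\mathbb P_{\rm R}}$ is given by the same formula with $\varepsilon p$ in place of $p$.

**Lemma 3.** *In this construction, $\mathbb Q$ is a tail distribution of $N$. Suppose that $T:=t\,g(N)=(1-p)d\sqrt n$. The core is empty if*
$$\beta T+\tfrac12pR\rho_n\sqrt\beta>t\,g(N\setminus\{i\})\qquad\forall i\in N.\tag{11}$$
*For the Euclidean norm these two conditions read $t=(1-p)d$ and $\kappa pR>t$, where $\kappa=\rho_nM/2$ and $M=\sqrt n+\sqrt{n-1}$.*

*Proof.* Let $S=N\setminus\{i\}$. Away from the origin, $\tilde x_N=d\sqrt n$ and $\tilde x_S=\beta d\sqrt n-R\zeta_i\ge0$. Thus $\mathbb Q$ is a tail distribution of both $N$ and $S$. Since $G_N(d\sqrt n)=T$, we have $C(N)=d\sqrt n$.

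The left side of (11) equals $G_S(\beta d\sqrt n)$, so Lemma 1 gives $C(S)<\beta C(N)$. A core allocation would then satisfy
$$(n-1)C(N)=\sum_{i\in N}a_{N\setminus\{i\}}<(n-1)C(N),$$
which is impossible. In the Euclidean case, $t\,g(S)-\beta T=t\sqrt\beta/M$, which gives the stated form. $\square$

*Proof of Theorem 3.* Normalize $\sigma=1$.

(i) Apply Theorem 2 with $\boldsymbol\Sigma=\boldsymbol I$. Here $\cos\varphi_S=\sqrt{s/n}$, so $\sin\varphi=1/\sqrt n$ and $\cot(\varphi/2)=M$. Hence
$$\frac1{\sin^2(\varphi/2)}=1+M^2=2n+2\sqrt{n^2-n},$$
which yields (1). This also shows that $2t_n\sqrt{1+t_n^2}=M$.

(ii) If $t<\rho_nt_n$, then $t\sqrt{1+t^2}<\kappa$. Take $R=p^{-1/2}$ and $d=t/(1-p)$. By (10), $\operatorname{Cov}_{\mathbb Q}\preceq\boldsymbol I$ whenever $p\le1/(1+t^2)$. At $p=1/(1+t^2)$,
$$R=\sqrt{1+t^2}<\frac{1+t^2}{t}=d,\qquad\kappa pR=\frac{\kappa}{\sqrt{1+t^2}}>t.$$
Both strict inequalities persist for a slightly smaller $p$ with $\varepsilon p$ rational. Then $\mathbb P_{\rm R}$ has finitely many atoms with rational weights, so it is an empirical distribution with repeated observations. Its core is empty by Lemma 3.

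(iii) The first assertion follows from (2), part (i), and $t_n^2<\sqrt n-\frac12$.

For the second, choose $p\in(0,1)$ with $\theta^2=\varepsilon(1-p)^2/p$, and put $R=d=(\varepsilon p)^{-1/2}$. Then $t=(1-p)d$ and $\operatorname{Cov}_{\mathbb P_{\rm R}}\preceq\boldsymbol I$. By Lemma 3, the core is empty if $p>1/(\kappa+1)$, that is, if
$$\frac{\theta^2}{\varepsilon}<\frac{\kappa^2}{\kappa+1}=\kappa-1+\frac1{\kappa+1}.$$
It remains to check that
$$\sqrt n-\kappa<\frac1{\kappa+1}.\tag{12}$$
For $n=2$, the left side is below $0.21$ and the right side is above $0.45$. For $n\ge3$, we have $1.8\sqrt n\le M\le2\sqrt n$ and $1-\rho_n\le n^{-2}$. Hence
$$\sqrt n-\kappa=\frac1{2M}+\frac{(1-\rho_n)M}{2}\le\frac{0.62}{\sqrt n}<\frac1{\sqrt n+1}\le\frac1{\kappa+1}.\qquad\square$$

*Proof of Remark 1.* By a linear change of coordinates, Lemma 1 holds with any non-zero $\boldsymbol w$ in place of $\boldsymbol e_S$. Normalize $\sigma=1$, and take $p=1/(1+t^2)$, $R=p^{-1/2}$ and $d=t/(1-p)$. Then $\operatorname{Cov}_{\mathbb Q}=\boldsymbol I$, and the worst-case VaR at $\boldsymbol u=\boldsymbol e_N/\sqrt n$ equals $d$.

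Let $\boldsymbol z\perp\boldsymbol u$ be a unit vector and $\boldsymbol w=\boldsymbol u\pm h\boldsymbol z$. For small $h>0$, $\mathbb Q$ is a tail distribution of $\boldsymbol w^\top\tilde{\boldsymbol x}$, and
$$\mathbb E_{\mathbb Q}(d-\boldsymbol w^\top\tilde{\boldsymbol x})^+=t+\tfrac12hpR\,\mathbb E|\boldsymbol z^\top\boldsymbol\zeta|>t\sqrt{1+h^2}.$$
The worst-case VaR is therefore below $d$ at both points $\boldsymbol u\pm h\boldsymbol z$. $\square$

*Proof of Theorem 4.* For $q=\infty$ we have $g(S)=s$, so condition (iii) of Proposition 1 fails and $t^\star=\infty$. Let $q<\infty$, so that $g(S)=s^{1-1/q}$.

*Upper bound.* Use Theorem 1 with $\boldsymbol\Sigma=\boldsymbol I$ and $\boldsymbol b=\boldsymbol e_N/n$. With $\alpha=s/n$, we have $\sigma_N^2=n$, $\tau_S^2=n\alpha(1-\alpha)$, and
$$t\,g(S)-\alpha T=\alpha T(\alpha^{-1/q}-1)\ge\alpha(1-\alpha)T/q.$$
If $\alpha\ge1/2$, then $\tau_S\le\alpha\sigma_N$. Since $r\ge T$, condition (A) then holds as soon as $2T^2\sqrt{\alpha(1-\alpha)}\ge qn$. Because $\alpha(1-\alpha)\ge(n-1)/n^2$, it suffices that
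$$t^2\ge\frac{q\,n^{2/q}}{2\sqrt{n-1}}.\tag{13}$$
For the other coalitions we use (B), which reads
$$4t^2s^{1-2/q}(1-\alpha^{1/q})\ge1.\tag{14}$$
Let $D_n$ be the minimum of $s^{1-2/q}(1-\alpha^{1/q})$ over $1\le s\le n/2$.

If $q\le2$, then $D_n\ge(1-2^{-1/q})n^{1-2/q}$, so (13) implies (14) for large $n$. If $q>2$, then $D_n\to1$: the terms with $s\le\sqrt n$ are at least $1-n^{-1/(2q)}$, the other terms tend to infinity uniformly, and the term $s=1$ is below $1$. In this case (14) requires only $t\ge\frac12+o(1)$. Together with (13), this gives the upper bound for every $q$.

*Lower bound for $q\le4$.* Fix $\lambda\in(0,1)$ and let $t=\lambda\sqrt{q/2}\,n^{1/q-1/4}$. Put $L=T/\sqrt n$, so that $L^2=\lambda^2q\sqrt n/2$. In Lemma 3, take $p=1/(1+L^2)$, $R=p^{-1/2}$ and $d=L/(1-p)$. Then $R\le d$ and $\operatorname{Cov}_{\mathbb Q}=\boldsymbol I$. As $n\to\infty$,
$$\tfrac12pR\rho_n\sqrt\beta\sim\frac1{2L},\qquad t\,g(N\setminus\{i\})-\beta T\sim\frac{T}{qn}=\frac{\lambda^2}{2L}.$$
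Thus (11) holds for large $n$. Now let $\lambda\uparrow1$.

*Lower bound for $q>4$.* Let $\tilde x_1=1$ with probability $\varepsilon/2$ and $\tilde x_1=-1$ otherwise, and let all other costs be zero. Under the tail distribution of $N$, the cost $\tilde x_1$ is a fair sign, so $\operatorname{Cov}_{\mathbb Q}\preceq\boldsymbol I$. For $t=1/2$ and large $n$, Lemma 1 gives
$$C(\{1\})=0,\qquad C(N\setminus\{1\})=\tfrac12(n-1)^{1-1/q},\qquad C(N)=\tfrac12n^{1-1/q}.$$
The core is empty, so $t^\star(n,q)\ge1/2$. $\square$

### 7.3. Proofs for Section 5

*Proof of Theorem 5.* Normalize $\sigma^2=\varepsilon$, so that $t\ge2$ and $t'\ge15t/16$. Let $S,S'$ be disjoint, with sizes $s\ge s'\ge1$. In this proof $\mathbb Q$ is a tail distribution of $S\cup S'$, and expectations are under $\mathbb Q$. By (2), $\operatorname{Cov}_{\mathbb Q}\preceq\boldsymbol I$.

Choose $v,v'$ such that $Y=v-\tilde x_S$ and $Y'=v'-\tilde x_{S'}$ satisfy $\mathbb EY^+=t\sqrt s$ and $\mathbb E(Y')^+=t\sqrt{s'}$. Lemma 1 gives $v\le C(S)$ and $v'\le C(S')$. By (3), $\mathbb EY\ge t'\sqrt s$ and $\mathbb EY'\ge t'\sqrt{s'}$. Cantelli's inequality gives
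$$p:=\mathbb Q[Y\le0]\le\frac1{1+t'^2}\le\frac14.$$
Bounding the covariance of $Y'$ and $\mathbb I[Y>0]$ by the Cauchy–Schwarz inequality, we obtain
$$\begin{aligned}G_{S\cup S'}(v+v')&\ge\mathbb E\big[(Y+Y')\,\mathbb I[Y>0]\big]\ \ge\ t\sqrt s+\sqrt{s'}\Big((1-p)t'-\sqrt{p(1-p)}\Big)\\&\ge t\sqrt s+\sqrt{s'}\Big(\tfrac{45}{64}t-\tfrac{\sqrt3}4\Big)\ \ge\ t\big(\sqrt s+(\sqrt2-1)\sqrt{s'}\big)\ \ge\ t\sqrt{s+s'}.\end{aligned}$$
The last step uses $s'\le s$. Hence $C(S\cup S')\le v+v'\le C(S)+C(S')$. The second assertion follows from Theorem 3(iii). $\square$

*Proof of Theorem 6.* Normalize $\sigma=1$. Then $\operatorname{Cov}_{\mathbb Q}\preceq\boldsymbol I$ and $t\ge2$. Put $\alpha=s/n$ and $T=t\sqrt n$. If $\alpha\le1/2$, then (14) holds with $q=2$, so $a_S\le C(S)$.

Let $1/2<\alpha<1$, and use the decomposition (7). By (3), $\mathbb E_{\mathbb Q}Y_S\ge\alpha t'\sqrt n\ge t\sqrt s/2$. By (6) and Markov's inequality, the event $B=\{Y_S\le0\}$ has probability at most $(2/t)^k$. Since $\eta_S$ is centered, Hölder's inequality gives
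$$\mathbb E_{\mathbb Q}Y_S^+\le\alpha T-\mathbb E_{\mathbb Q}[\eta_S\mathbb I_B]\le\alpha T+\sqrt{s(1-\alpha)}\,(2/t)^{k-1}.$$
On the other hand, $t\sqrt s-\alpha T\ge t\sqrt s\,(1-\alpha)/2$. Since $(t/2)^k\ge\sqrt n\ge(1-\alpha)^{-1/2}$, we conclude that $\mathbb E_{\mathbb Q}Y_S^+\le t\sqrt s$. Lemma 1 gives $a_S\le C(S)$.

For the converse, use Lemma 3 with
$$p=n^{-1/2},\qquad R=d=\frac{n^{1/(2k)}}{5\sqrt k},\qquad t=(1-p)d\ge\frac d2.$$
By (12), $\kappa+1>\sqrt n$. Hence $\kappa p>1-p$, and the core is empty.

To verify (6), generate $U$ by drawing a uniform perfect matching of $N$ and choosing one member of each pair by a fair coin. Given the matching,
$$\boldsymbol w^\top\boldsymbol\zeta=\sqrt\beta\sum_{\{i,j\}}\pm(w_i-w_j)$$
with independent signs. Khintchine's inequality bounds its $L^k$ norm by $\sqrt{2k}\,\|\boldsymbol w\|_2$. The $L^k(\mathbb Q)$ norm of $\boldsymbol w^\top(\tilde{\boldsymbol x}-\boldsymbol m)$ is therefore at most $2p^{1/k}d(1+\sqrt{2k})\|\boldsymbol w\|_2\le\|\boldsymbol w\|_2$. $\square$

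*Proof of Theorem 7.* Translate and rescale so that $\boldsymbol\nu=\boldsymbol0$ and $\sigma^2=\varepsilon$. Then $t\ge4$, $t'\ge63t/64$, and $\mathbb E_{\mathbb Q}\tilde x_S^2\le s$.

The density of $\mathbb Q$ with respect to $\mathbb P_{\rm R}$ is a non-decreasing function of $\tilde x_N$. Conditioning on the other costs and applying Chebyshev's association inequality gives $m_i\ge0$. Thus $0\le m_S\le\sqrt s$. Lemma 1 and (3) give
$$C(S)\ge m_S+t'\sqrt s\quad\forall S\ne\emptyset,\qquad C(N)\le m_N+t\sqrt n.$$
Consequently $\boldsymbol a=2\boldsymbol m+c\,\boldsymbol e_N$ with $t'-1\le c\sqrt n\le t$.

If $s\le n/2$, then
$$a_S\le m_S+\sqrt s\,(1+t/\sqrt2)\le m_S+t'\sqrt s\le C(S).$$

Let $s>n/2$, $J=N\setminus S$ and $\Delta=C(N)-C(S)$. We must show that $\Delta\le a_J$. Since $a_J\ge0$, we may assume $\Delta>0$. Put $f(v)=\varepsilon^{-1}\mathbb E_{\mathbb P_{\rm R}}(\tilde x_N-v)^+$. By independence, $\tilde x_S=\mathbb E_{\mathbb P_{\rm R}}[\tilde x_N\mid\tilde x_S]$. Jensen's inequality and $\varepsilon\mathbb Q\le\mathbb P_{\rm R}$ then give $\mathbb E_{\mathbb Q}(\tilde x_S-v)^+\le f(v)$. Hence
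$$t\sqrt s=G_S(C(S))\le\mathbb E_{\mathbb Q}(C(S)-\tilde x_S)^+\le C(S)-m_S+f(C(S)).$$
For the grand coalition, $C(N)$ exceeds the threshold in Definition 3, so
$$t\sqrt n=C(N)-m_N+f(C(N)).$$
By Chebyshev's inequality,
$$f(C(S))-f(C(N))\le\frac{\mathbb P_{\rm R}[\tilde x_N>C(S)]}{\varepsilon}\,\Delta\le\frac{n}{t'^2s}\,\Delta\le0.13\,\Delta.$$
Combining the last three displays gives
$$0.87\,\Delta\le m_J+t(\sqrt n-\sqrt s)\le m_J+\frac{t|J|}{1.7\sqrt n}.$$
Since $t'-1\ge0.73\,t$, we obtain
$$\Delta\le2m_J+0.68\,\frac{t|J|}{\sqrt n}\le2m_J+c|J|=a_J.\qquad\square$$
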